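# Interval-Based Causal Mechanisms Are Identifiable without Sufficiency or Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which causal relations between events with durations can be learned when some events are never recorded. Cornanguer, Cüppers, and Vreeken (2026) give an identifiability theorem for such data that requires causal sufficiency, faithfulness, and exponential delays. We remove all three requirements. For any finite number of hidden confounders and mediators, and for a nonparametric class of delays, the observed data determine which observed events trigger which, with what probability, and with what delay distribution. They also determine which observed events condition these mechanisms or modulate a Poisson rate. No parameter values are excluded as non-generic. The graph we recover is optimal: it consists of exactly those edges between observed events that all models compatible with the data share. When nothing is hidden, we characterize exactly which models are observationally equivalent.

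## 1 Introduction

Logs of hospitals, computer networks, and factories record when things start and when they stop. They rarely record everything that matters.

Take an intensive care unit in which fever is often followed by antibiotics. The fever may trigger the treatment, perhaps only while the patient is ventilated. An unrecorded infection may cause both. The fever may also prompt an unrecorded test, which then prompts the treatment. All three can happen in the same data, and we would like to isolate the first.

Cornanguer, Cüppers, and Vreeken (2026) introduce a causal model for this kind of data, in which events trigger each other and ongoing events switch mechanisms on and off. Their Theorem 1 asserts identifiability for exponential delays under faithfulness and causal sufficiency. They note that their own medical data are confounded, and they leave the relaxation of sufficiency as future work.

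We show that sufficiency is not needed. Our starting point is that an influence passing through hidden events cannot make the rate of an effect jump at the very instant an observed cause starts. Mossel and Sridhar (2026) use such jumps to detect interactions in Hawkes processes. A jump, however, only describes a mechanism at delay zero.

The new step is to look at what happens afterwards. A triggering mechanism produces at most one effect per occurrence of the cause. If that effect comes immediately, it is missing later, and this deficit traces out the whole delay distribution. We turn this observation into an exact factorization, in which the unknown history enters only through positive mixture weights.

We make four contributions.

(a) We identify the directed graph among the observed events under arbitrary hidden confounding and mediation, without faithfulness.

(b) We identify triggering probabilities, nonparametric delay distributions, and rate changes, even when they interact with hidden events.

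(c) We prove that the data force no further edge between observed events.

(d) We determine the exact equivalence classes of causally sufficient models.

## 2 Preliminaries

We collect the standard facts used in the proofs.

### 2.1 Point Processes

The following can be found in Last and Penrose (2018) and Daley and Vere-Jones (2003, 2008).

- **(P1)** Keep each point of a rate-$b$ Poisson process on $\mathbb R$ independently with probability $\alpha$, and shift the kept points by i.i.d. delays. The result is a Poisson process of rate $\alpha b$. Superposing independent Poisson processes adds their rates.
- **(P2)** A Poisson process $S$ with rate $\lambda(t)$ satisfies $\mathbb E\prod_{t\in S}(1-\varphi(t))=\exp(-\int\lambda\varphi)$ for $0\le\varphi\le1$.
- **(P3)** A stationary Poisson process with i.i.d. marks is ergodic.
- **(P4)** Let points be produced by competing sources with history-dependent hazards. The density of seeing exactly a given list of points and sources in an interval is the product of the corresponding hazards, times $\exp(-\int\text{total hazard})$.

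### 2.2 Finite Mixtures

- **(M1)** For distinct real numbers $d$, the functions $e^{dv}$ are linearly independent over the polynomials in $v$.
- **(M2)** Let $P_1,\dots,P_n$ be distinct polynomials in a vector variable, each equal to $1$ at the origin. If $r\ge n$, the $n$ products $P_t(v_1)\cdots P_t(v_r)$ are linearly independent.

Fact (M2) is the tensor-power argument for grouped samples (Vandermeulen and Scott 2019). To verify it, note that no two $P_t$ are proportional. For each $t\ne1$, choose a linear functional that vanishes on $P_t$ but not on $P_1$. Apply these functionals to $n-1$ of the factors and evaluate the others at the origin. Only the first product survives, and the same works for every other index.

## 3 Theory

We set up the model with hidden events, and then state our results.

### 3.1 Notations

The finite set of events is $\Sigma=O\cup H$. Those in $O$ are observed. Those in $H$ are hidden, and even their number is unknown. An occurrence is a pair $(t_s,t_e)$ and is ongoing on $[t_s,t_e)$. Occurrences may overlap. We write $S_i$ for the start times of event $i$, and set $X_i(t)=1$ if some occurrence of $i$ is ongoing at $t$, and $X_i(t)=0$ otherwise.

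A *formula* is a satisfiable conjunction of literals $on(m)$ and $\neg on(m)$, which we read as an indicator function. The empty formula is $\top$. For a binary vector $x$, we write $x^{m\leftarrow1}$ and $x^{m\leftarrow0}$ for $x$ with coordinate $m$ overwritten.

### 3.2 Causal Model

The mechanisms below are those of Cornanguer, Cüppers, and Vreeken (2026), with general delays.

**Definition 1 (Causal Model).** *Each event $i$ has a background Poisson process of rate $b_i>0$, a duration law $Q_i$ on $(0,\infty)$ with finite mean, and finitely many time-invariant mechanisms of two kinds.*

- *A conditioned Poisson mechanism $(F,c)$, with $F\neq\top$ and $c>0$, produces starts of $i$ at rate $cF(X(t))$.*
- *A triggered mechanism $(j,F,g)$ opens a* slot *at each $s\in S_j$ with $F(X(s))=1$. With probability $\alpha\in(0,1]$, the slot fires once, producing a start of $i$ after a delay with density $f$. We call $g=\alpha f$ the* kernel.

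*All coins, delays, and durations are drawn independently. The causal graph has an edge $j\to i$ when $j$ is a trigger of $i$ or occurs in one of its formulas. This graph is acyclic.*

A trigger is always ongoing at its own start, so we take it not to occur in $F$. The original model leaves durations unspecified, and its simulations use log-normal ones, which Definition 1 allows.

We call a hidden event that occurs in no formula a *relay*. Whether a relay is ongoing affects nothing, so we leave relays out of the state. We write $X(t)=(x,h)$, with observed part $x$ and hidden part $h$.

**Definition 2 (Regular Delays).** *A model has regular delays if every delay has finite mean and a density*
$$f(t)=\mu(t)\exp\Big(-\int_0^t\mu\Big),\qquad t\ge0,$$
*whose hazard $\mu$ is bounded and continuous, with $\mu(0)>0$. As the only exception, a mechanism from a hidden trigger to a relay may have delay zero.*

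Exponential delays are the case of constant $\mu$. Multimodal and heavy-tailed delays are also allowed. The exception only enlarges the class in which we prove identifiability. From here on, all models have regular delays unless we say otherwise.

### 3.3 Data Modeling

The mechanisms of $i$ act on the data through its *response functions*
$$\lambda_i(x,h)=b_i+\sum_{(F,c)}cF(x,h),\qquad K_{ji}(x,h)=\{\!\{g:\ (j,F,g)\text{ is a mechanism of }i,\ F(x,h)=1\}\!\},$$
where $K_{ji}$ is a multiset. We write
$$\Delta_m\lambda_i(x,h)=\lambda_i(x^{m\leftarrow1},h)-\lambda_i(x^{m\leftarrow0},h).$$

**Definition 3 (Visible Graph).** *The visible graph has node set $O$ and three kinds of labeled edges:*

- *a trigger edge $j\to i$ if $j$ triggers $i$;*
- *a rate edge $m\to i$ if $\lambda_i$ depends on $x_m$;*
- *a gate edge $m\to i$, labeled by $j\in O$, if $K_{ji}$ depends on $x_m$.*

In our example, fever has a trigger edge into antibiotics, and ventilation has a gate edge. The visible graph disregards only two things about observed parents: literals that cancel identically in the response functions, and conditions placed on a hidden trigger.

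A model defines a stationary process (Appendix A.1). Its *observed law* is the law of the occurrences of the events in $O$. A feature is *identifiable* if any two models with the same observed law agree on it, whatever their hidden sets.

### 3.4 Identifiability

**Theorem 1 (Identifiability with Hidden Events).** *The following are identifiable:*

*(a) the visible graph, with all directions and labels;*

*(b) the set $\{K_{ji}(x,h):h\}$, for all distinct $i,j\in O$ and every $x$;*

*(c) the set $\{\Delta_m\lambda_i(x,h):h\}$, for all distinct $i,m\in O$ and every $x$;*

*(d) the duration laws $Q_i$ for $i\in O$.*

*Moreover, one observed trajectory on $[0,\infty)$ almost surely determines the observed law, whether the process is stationary or starts empty.*

The proof is in Appendix A.2. A kernel determines both $\alpha=\int g$ and $f=g/\alpha$, so part (b) recovers all parameters of the mechanisms between observed events. Since we are free to regard observed events as hidden, trigger and rate edges are determined by the law of two events, and gate edges by the law of three.

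Cancellation does no harm. Suppose that $i$ gains rate $c$ when exactly one of $m$ and an independent hidden event is ongoing, and that the hidden event is ongoing half of the time. The average effect of $m$ is zero, yet part (c) returns $\{-c,c\}$.

To read off individual formulas, we must exclude different spellings of one response function. We call a model *separated* if, for each observed $i$, mechanisms with the same observed trigger have distinct kernels, and no observed event occurs in two Poisson formulas. Every mechanism pattern in Table 1 of Cornanguer, Cüppers, and Vreeken (2026) is separated.

**Corollary 1 (Identifiability of Individual Mechanisms).** *Among separated models, consider the mechanisms of observed events that either have an observed trigger, or are conditioned Poisson with an observed literal. Their list is identifiable. Each entry comes with its trigger, its kernel or rate, its observed literals, and the information whether it also has a hidden literal.*

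**Corollary 2 (Equivalence under Sufficiency).** *Two models without hidden events have the same law if and only if they have the same duration laws and response functions.*

Without hidden events, an edge that is not visible leaves the conditional law of its child unchanged, which faithfulness forbids. Under the assumptions of the earlier theorem, the visible graph is therefore the whole causal graph.

### 3.5 Limits of Identifiability

The restrictions in these results cannot be dropped.

**Theorem 2 (Optimality).**

*(a) Every model has the same observed law as a model whose causal graph, restricted to $O$, has exactly the visible edges. Hence an edge between observed events belongs to all models with a given observed law if and only if it is visible.*

*(b) When hidden events are allowed, no background rate of an observed event is identifiable.*

*(c) If $\mu(0)=0$ is allowed in Definition 2, trigger edges are not identifiable.*

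*(d) Without separation, the list of formulas is not identifiable, even with $H=\varnothing$ and a known causal graph.*

Part (d) shows that the earlier theorem, if read as uniqueness of the set of mechanisms, needs a restriction such as separation. Corollary 2 is its exact unrestricted form. We prove the corollaries in Appendix A.3 and Theorem 2 in Appendix A.4.

## 4 Mechanism Recovery

We now describe the observable quantities behind Theorem 1.

### 4.1 Window Statistics

Fix a child $i\in O$, an observed state $x$ with $x_i=1$, and a word $(j_1,\dots,j_k)$ with letters in $O\setminus\{i\}$. Fix also a *test function*, meaning a continuous $\varphi:\mathbb R\to[0,\tfrac12]$ with compact support in $(0,\infty)$.

Let $\varepsilon=(2k+1)\delta$. Cut $(0,\varepsilon]$ into consecutive cells $I_0,J_1,I_1,\dots,J_k,I_k$ of length $\delta$. For $a=(a_0,\dots,a_k)\in\mathbb N_0^{k+1}$, let $E_\delta(a)$ be the event that

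- the observed state at time $0$ is $x$,
- each $J_l$ contains exactly one start of $j_l$,
- each $I_l$ contains exactly $a_l$ starts of $i$, and
- $(0,\varepsilon]$ contains no other observed start.

With $Z=\prod_{t\in S_i}(1-\varphi(t))$, $|a|=\sum_l a_l$, and $v_0=v_{k+1}=0$, define
$$q_\delta(a)=\delta^{-k-|a|}\,\mathbb E[\mathbb 1_{E_\delta(a)}Z],\qquad \Phi_\delta(v_1,\dots,v_k)=\sum_a q_\delta(a)\prod_{l=0}^k(v_l-v_{l+1})^{a_l}.$$
We treat $\Phi_\delta$ as a formal power series. Each coefficient is a finite combination of the $q_\delta(a)$, so the observed law determines it.

### 4.2 Removing the Hidden History

Let $x^0=x$ and $x^l=(x^{l-1})^{j_l\leftarrow1}$. Define
$$\rho_\varphi(g)=\frac{g(0)}{1-\int g\varphi},\qquad \Psi_h(v)=\prod_{l=1}^k\Big[e^{v_l(\lambda_i(x^l,h)-\lambda_i(x^{l-1},h))}\prod_{g\in K_{j_li}(x^l,h)}\big(1+v_l\,\rho_\varphi(g)\big)\Big].$$
Lemma 3 in the appendix shows that, if $i$ triggers no letter of the word, then $\Phi_\delta$ is asymptotically a positive mixture of the $\Psi_h$. Rate changes appear in the exponents, and kernels appear in the roots.

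For example, suppose that $j$ triggers $i$ through a single mechanism $(j,\top,g)$. Take the word $(j)$ and $x_j=1$. Then, whatever the hidden events,
$$\lim_{\delta\to0}\frac{q_\delta(0,1)-q_\delta(1,0)}{q_\delta(0,0)}=\frac{g(0)}{1-\int g\varphi}.$$
The choice $\varphi=0$ gives $g(0)$. The other choices then give all integrals $\int g\varphi$, and hence $g$. No matching of causes to effects is needed.

## 5 Related Work

Most methods for event sequences assume that all relevant events are recorded. This includes SHP (Qiao et al. 2023), CASCADE (Cüppers et al. 2024), which uses one-to-one triggering, and its interval-based successor NIAGARA (Cornanguer, Cüppers, and Vreeken 2026). We take our model from the last of these, but do not use its proof. That proof recognizes source events by exponential interarrival times, whereas by (P1) an event triggered by a source is itself a homogeneous Poisson process.

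With hidden events, local independence determines a graph up to an equivalence class (Mogensen and Hansen 2020). For linear Hawkes processes, Jin and Huang (2026) recover observed and latent structure under rank faithfulness, a common kernel shape, and conditions on latent paths. Jung and Lee (2026) prove generic local identifiability of integrated kernels for two or three streams with a common latent signal, but not of kernel shapes.

Closest in technique are Mossel and Sridhar (2026). They compare orderings of two or three points in short windows, and so recover the undirected dependency graph of a linear Hawkes process, also from a subset of its nodes. They allow feedback and non-stationarity and give finite-sample bounds, which we do not. Their theorem does not recover directions or kernels, and their model has no durations or conditions. Our statistic with $\varphi=0$ extends their comparison of orderings. A related separation of timescales is used to infer synapses from spike trains (Platkiewicz et al. 2019). What we add is the weight $Z$ on the future, which exposes the entire kernel, and the separation of hidden states by repeated triggers.

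Finally, the structure of Bernoulli thinning has been used to orient edges between static counts (Qiao et al. 2024), and recovering a delay law from unmatched starts in a single unconfounded queue goes back to Brown (1970).

## 6 Conclusion

We showed that the direct mechanisms between observed interval-based events are identifiable without causal sufficiency, faithfulness, or parametric delays, and that the visible graph is exactly the part of the graph on $O$ that the data force. Like the theorem it strengthens, our result concerns stationary acyclic models in the limit of infinite data. It uses exact timestamps and does not reconstruct the hidden part of the graph. Finite-sample rates and feedback remain open.

## A Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on the model and on fixed quantities such as $n$, $k$, and $\varphi$, but not on $\delta$, $\varepsilon$, or the random history.

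### A.1 Construction of the Process

We first generate *candidate* occurrences while ignoring all formulas. The roots are the points of independent Poisson processes on $\mathbb R$, one of rate $b_i$ for each event and one of rate $c$ for each mechanism $(F,c)$. A candidate of event $j$ receives a duration from $Q_j$, and a coin and a delay for each mechanism with trigger $j$. Each successful coin creates a further candidate. By acyclicity, the *family* of a root has at most $C$ members.

We then decide, in topological order, which candidates are realized. Background roots always are. A root of $(F,c)$ at time $t$ is realized if $F(X(t))=1$. A triggered candidate is realized if its parent, starting at $s$, is realized and $F(X(s))=1$.

A slot is *old* if it is opened by time $0$ and fires after time $0$. Let $N$ be the number of old slots.

**Lemma 1 (Basic Properties).**

*(i) $N$ has finite moments of all orders, and finitely many occurrences are ongoing at time $0$.*

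*(ii) Every state $(x,h)$ has positive probability at time $0$.*

*(iii) One observed trajectory, stationary or started empty, almost surely determines the observed law.*

*(iv) The law of the process depends only on the duration laws and the response functions.*

*Proof.* (i) The time from a root to the last end in its family is at most a sum of $C$ delays and durations, so it has finite mean. Call a family *crossing* if its root is at or before $0$ and its last end is after $0$. The number of crossing families is Poisson with finite mean. They contain all old slots and all ongoing occurrences, at most $C$ each.

(ii) For an event $j$, consider the crossing families whose root is a background occurrence of $j$ ongoing at $0$, and in which every other candidate starting by time $0$ belongs to a relay. Bounded hazards give the nonzero delays unbounded support, so these families have positive intensity. With positive probability, there is exactly one such family for each $j$ that is on in $(x,h)$, and no other crossing family. Then $X(0)=(x,h)$.

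(iii) The construction commutes with time shifts, so by (P3) the process is stationary and ergodic. Time averages of a countable determining class of bounded local functions therefore give the observed law.

The version started empty discards the roots before $0$. We show that the two versions agree after a finite random time, so that their time averages have the same limits. Suppose that the predecessors of $i$ agree from time $\tau\ge0$ on. Then every candidate of $i$ whose root lies after $\tau$ has the same status in both versions. Only finitely many earlier families extend beyond $\tau$, and after their last end $i$ agrees as well. Induction along a topological order finishes the argument.

(iv) Given its predecessors, the starts of $i$ consist of a Poisson process of rate $\lambda_i(X(t))$ and one independent slot for each $j$, $s\in S_j$, and $g\in K_{ji}(X(s))$. The durations are i.i.d. from $Q_i$. This conditional law involves only the triggers of $i$ and the events on which its response functions depend. The joint law is the product of these conditional laws, and by Fubini's theorem it does not depend on the topological order used. □

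Let $\mathcal F_0$ record all realized occurrences that start by time $0$, with their durations and sources, and the coins of all slots opened by then. Let $\mathcal F_\varepsilon$ also record the occurrences that start in $(0,\varepsilon]$, with their durations and sources, but not the coins of new slots. Given $\mathcal F_0$, the process runs forward with three kinds of sources.

- The Poisson processes of event $j$ have total hazard $\lambda_j(X(t-))$.
- An old slot $\sigma$, opened at $s\le0$, has hazard $\mu(t-s)$. We write $f_\sigma$ for the conditional density of its firing time, so its hazard at time $0$ is $f_\sigma(0)$.
- A new slot of age $u$ has hazard $g(u)/(1-\int_0^ug)\le\mu(u)$.

In addition, a hidden start may bring at most $C$ simultaneous starts of relays. Almost surely, no observed start is simultaneous with another start.

Let $V_\varepsilon$ be the number of distinct start times in $(0,\varepsilon]$, hidden ones included. Let $A_\varepsilon$ be the event that an occurrence ongoing at $0$ ends by $\varepsilon$. Let $A'_\varepsilon$ be the event that an occurrence starting in $(0,\varepsilon]$ has duration at most $\varepsilon$.

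**Lemma 2 (Short Windows).** *For each $n\ge1$, we have $\mathbb P(V_\varepsilon\ge n\mid\mathcal F_0)\le (C(1+N)\varepsilon)^n$. Moreover, as $\varepsilon\to0$,*
$$\mathbb P(V_\varepsilon\ge n+1)+\mathbb P\big(\{V_\varepsilon=n\}\cap(A_\varepsilon\cup A'_\varepsilon)\big)=o(\varepsilon^n).$$

*Proof.* Until the $n$-th start time, the total hazard is at most $\Lambda=C(1+N)$, whatever the durations. Each of the first $n$ waiting times is thus at most $\varepsilon$ with conditional probability at most $\Lambda\varepsilon$. This proves the first claim. With Lemma 1(i), it also gives $\mathbb P(V_\varepsilon\ge n+1)=O(\varepsilon^{n+1})$.

The event $A_\varepsilon$ belongs to $\mathcal F_0$ and decreases to a null event. It contributes at most $\varepsilon^n\mathbb E[\Lambda^n\mathbb 1_{A_\varepsilon}]=o(\varepsilon^n)$. Each new duration is independent of the past. By a union bound over the occurrences at the first $n$ start times, $A'_\varepsilon$ contributes at most $C\max_jQ_j((0,\varepsilon])\,\varepsilon^n\mathbb E\Lambda^n=o(\varepsilon^n)$. □

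### A.2 Causal Model Identifiability

We first prove the factorization announced in Section 4. We then use it to identify triggers, rate changes, and kernels, in this order.

**Lemma 3 (Factorization).** *Suppose that $i$ triggers none of $j_1,\dots,j_k$. Then there are weights $p_\delta(h)$, bounded above and bounded away from zero for small $\delta$, such that, coefficient by coefficient,*
$$\Phi_\delta(v)=\sum_hp_\delta(h)\Psi_h(v)+o(1).$$

*Proof.* Fix $a$, let $n=k+|a|$, and take $\delta$ so small that $\varphi$ vanishes on $(0,\varepsilon]$.

*Clean windows.* Let $E^*$ be the part of $E_\delta(a)$ on which $V_\varepsilon=n$ and neither $A_\varepsilon$ nor $A'_\varepsilon$ occurs. Since $0\le Z\le1$, Lemma 2 gives
$$q_\delta(a)=\delta^{-n}\,\mathbb E[\mathbb 1_{E^*}Z]+o(1).$$
On $E^*$, nothing ends and nothing hidden starts in the window. Starts of $i$ do not change the state, because $x_i=1$. So if $X(0)=(x,h)$, the state is $(x^l,h)$ from the start of the $l$-th letter through the cell $I_l$.

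*After the window.* Condition on $\mathcal F_\varepsilon$ and on the entire future of the proper ancestors of $i$. By acyclicity, the later starts of $i$ come independently from a Poisson process, from slots opened after $\varepsilon$, and from slots opened earlier that have not fired. By (P2),
$$\mathbb E[Z\mid\mathcal F_\varepsilon]=\Gamma\prod_{\sigma}z_\sigma. \tag{1}$$
Here $\sigma$ runs over the old and new slots of $i$ that have not fired by $\varepsilon$. The factor $z_\sigma$ is the conditional mean of $1-\varphi$ at the firing time, taken as $1$ if the slot never fires. The remaining factor is
$$\Gamma=\mathbb E\Big[e^{-\int\lambda_i(X(t))\varphi(t)dt}\prod_{\text{slots of }i\text{ opened at }s>\varepsilon}\Big(1-\int g(u)\varphi(s+u)\,du\Big)\ \Big|\ \mathcal F_\varepsilon\Big].$$
As $\delta\to0$, we have $z_\sigma\to1-\int f_\sigma\varphi$ for an old slot. For a new slot, $z_\sigma\to1-\int g\varphi$ uniformly in its opening time.

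The proper ancestors of $i$ evolve on their own, so $\Gamma$ is a function of their history up to $\varepsilon$. In particular, it does not depend on the starts of $i$ in the window.

To bound $\Gamma$, let $\varphi$ vanish beyond $T$, and let $R$ count the slots of $i$ opened in $(\varepsilon,T]$. On $E^*$, each of them descends from an old slot, from one of the $k$ letters, or from a root in $(\varepsilon,T]$. Hence $\mathbb E[R\mid\mathcal F_\varepsilon]\le C(1+N)$. Each slot contributes a factor of at least $\frac12$, so Jensen's inequality gives
$$e^{-C(1+N)}\le\Gamma\le1, \tag{2}$$
with $C$ independent of $a$.

*Inside the window.* Fix a history $\mathcal F_0$ with $X(0)=(x,h)$. For small $\delta$, the event $A_\varepsilon$ does not occur. We split $E^*$ by the sources of the $n$ starts, no slot being used twice. There are finitely many such assignments.

By (P4), the density of an assignment is a product of $n$ hazards and a survival factor. Uniformly in the start times, the survival factor tends to $1$, and each hazard tends to its Poisson rate, to $f_\sigma(0)$, or to $g(0)$. The probability that all $n$ durations exceed $\varepsilon$ also tends to $1$.

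Because $i$ triggers no letter, an assignment consists of two unrelated choices: sources $\pi$ for the letters, and sources $\pi'$ for the starts of $i$. The possible $\pi$, and their limiting hazard products $W(\pi)$, depend on neither $a$ nor $\pi'$. Let $\bar\Gamma_\delta(\pi)$ be the average of $\Gamma$ over letter times uniform on the cells $J_l$ and letter durations conditioned to exceed $\varepsilon$. Put
$$B_\delta=\mathbb 1_{A_\varepsilon^c}\sum_\pi W(\pi)\bar\Gamma_\delta(\pi).$$
This quantity is $\mathcal F_0$-measurable and does not depend on $a$.

The ordered start times fill a region of volume $\delta^n/\prod_l a_l!$. Integrating (1) therefore gives
$$\delta^{-n}\,\mathbb E[\mathbb 1_{E^*}Z\mid\mathcal F_0]=B_\delta\,U(a)+o(1). \tag{3}$$
Here $U(a)$ is $1/\prod_la_l!$ times the sum, over $\pi'$, of the product of the limiting hazards of $\pi'$ and the limiting $z_\sigma$ of the slots that $\pi'$ leaves unfired. Its generating function is
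$$\sum_aU(a)y^a=e^{\sum_ly_l\lambda_i(x^l,h)}\prod_{\text{old slots }\sigma\text{ of }i}\Big(1-\!\int\! f_\sigma\varphi+f_\sigma(0)\sum_{l=0}^ky_l\Big)\prod_{l=1}^k\ \prod_{g\in K_{j_li}(x^l,h)}\Big(1-\!\int\! g\varphi+g(0)\sum_{l'=l}^ky_{l'}\Big). \tag{4}$$
Indeed, an old slot stays unfired or fires in one of $I_0,\dots,I_k$. A slot opened in $J_l$ stays unfired or fires in one of $I_l,\dots,I_k$. Once these choices are made, let $n_l$ be the number of Poisson starts in $I_l$. The sources in that cell can be ordered in $a_l!/n_l!$ ways, which leaves the factor $\lambda_i(x^l,h)^{n_l}/n_l!$.

The left side of (3) is at most $C(1+N)^n$ by Lemma 2. The same bound holds for $B_\delta U(a)$, since each start has at most $C(1+N)$ possible sources, all with bounded hazard. Lemma 1(i) and dominated convergence yield
$$q_\delta(a)=\sum_h\mathbb E\big[\mathbb 1_{X(0)=(x,h)}B_\delta U(a)\big]+o(1).$$

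*Cancellation.* Substitute $y_l=v_l-v_{l+1}$ in (4). Then
$$\sum_{l=0}^ky_l=0,\qquad\sum_{l'=l}^ky_{l'}=v_l,\qquad\sum_{l=0}^ky_l\lambda_i(x^l,h)=\sum_{l=1}^kv_l\big(\lambda_i(x^l,h)-\lambda_i(x^{l-1},h)\big).$$
The factors of the old slots no longer involve $v$. This proves the expansion, with
$$p_\delta(h)=\mathbb E\Big[\mathbb 1_{X(0)=(x,h)}B_\delta\prod_{\text{old slots }\sigma\text{ of }i}\Big(1-\int f_\sigma\varphi\Big)\Big]\prod_{l=1}^k\ \prod_{g\in K_{j_li}(x^l,h)}\Big(1-\int g\varphi\Big).$$
We have $p_\delta(h)\le C\,\mathbb E(1+N)^k$. Assigning every letter to its Poisson source gives $W(\pi)\ge\prod_lb_{j_l}$. With (2), it follows that
$$\liminf_{\delta\to0}p_\delta(h)\ge C^{-1}\,\mathbb E\big[\mathbb 1_{X(0)=(x,h)}\,e^{-C(1+N)}2^{-N}\big],$$
which is positive by Lemma 1(ii). □

From now on, $\mathcal M$ and $\mathcal M'$ are two models with the same observed law, and hence the same $\Phi_\delta$. Suppose that $i$ triggers no letter in either model. Along a sequence $\delta\to0$ on which the finitely many weights converge, Lemma 3 gives
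$$\sum_hp(h)\Psi_h(v)=\sum_{h'}p'(h')\Psi'_{h'}(v),\qquad\text{with all }p(h),\,p'(h')>0. \tag{5}$$
Both sides are entire functions with the same coefficients, so (5) holds for all real $v$.

**Lemma 4 (Identifiability of Trigger Edges).** *For distinct $i,j\in O$, whether $j$ triggers $i$ is identifiable.*

*Proof.* Fix $x$ with $x_i=x_j=1$. For the child $i$, the word $(j)$, and $\varphi=0$, let $D_{ji}=q_\delta(0,1)-q_\delta(1,0)$. This is the coefficient of $v_1$ in $\Phi_\delta$. If $i$ does not trigger $j$, Lemma 3 gives
$$D_{ji}=\sum_hp_\delta(h)\sum_{g\in K_{ji}(x,h)}g(0)+o(1). \tag{6}$$

Let $R_{ji}$ be the probability that the observed state at $0$ is $x$, and that the only observed starts in $(0,2\delta]$ are one of $j$ in $(0,\delta]$ and one of $i$ in $(\delta,2\delta]$. Shifted by $\delta$, this event coincides with $E_\delta(0,1)$ unless $(0,3\delta]$ contains a third start or an end. Likewise, the event defining $R_{ij}$ coincides with $E_\delta(1,0)$ unless there is a third start. By stationarity and Lemma 2,
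$$D_{ji}=\delta^{-2}(R_{ji}-R_{ij})+o(1)=-D_{ij}+o(1).$$

If $j$ triggers $i$, then $i$ does not trigger $j$. The formula of the mechanism mentions neither event, so it holds in some state with $x_i=x_j=1$. For this $x$, equation (6) gives $\liminf D_{ji}>0$.

If $j$ does not trigger $i$, then (6) applies to $D_{ij}$. It gives $\liminf D_{ij}\ge0$, and so $\limsup D_{ji}\le0$ for every $x$. The observed law thus distinguishes the two cases. □

**Lemma 5 (Identifiability of Rate Changes).** *For distinct $i,m\in O$ and every $x$, the set $\{\Delta_m\lambda_i(x,h):h\}$ is identifiable.*

*Proof.* By Lemma 4, $i$ triggers $m$ in both models or in neither. In the first case, $m$ is not a parent of $i$, and both sets are $\{0\}$.

In the second case, we may assume $x_i=1$ and $x_m=0$, since $\Delta_m\lambda_i$ depends on neither coordinate. Take the word $(m)$ and $\varphi=0$. The left side of (5) is
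$$\sum_hp(h)\,e^{v\Delta_m\lambda_i(x,h)}P_h(v),$$
with polynomials satisfying $P_h(0)=1$. After we collect equal exponents, each exponential is multiplied by a polynomial that is positive at $0$. The same holds on the right side. By (M1), the two sets of exponents coincide. □

**Lemma 6 (Identifiability of Kernels and Gates).** *For distinct $i,j\in O$ and every $x$, the set $\{K_{ji}(x,h):h\}$ is identifiable. For $m\in O$, so is whether $K_{ji}$ depends on $x_m$.*

*Proof.* By Lemma 4, we may assume that $j$ triggers $i$ in both models, since otherwise $K_{ji}$ is empty in both. Then $i$ triggers $j$ in neither. We may also assume $x_i=x_j=1$, since $K_{ji}$ depends on neither coordinate.

*Choice of test function.* Let $G$ be the finite set of kernels from $j$ to $i$ that appear in either model. For distinct $g,g'\in G$, we have $\rho_\varphi(g)=\rho_\varphi(g')$ exactly when the affine function
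$$L_{g,g'}(\varphi)=g(0)\Big(1-\int g'\varphi\Big)-g'(0)\Big(1-\int g\varphi\Big)$$
vanishes. It does not vanish on all test functions. Otherwise $\varphi=0$ would give $g(0)=g'(0)>0$, then $\int(g-g')\varphi=0$ for all $\varphi$, and so $g=g'$ by continuity.

Choose for each pair a test function on which $L_{g,g'}$ is nonzero. On the convex hull of these finitely many functions, the product of the $L_{g,g'}$ is a nonzero polynomial. Hence there is one test function $\varphi$ for which $\rho_\varphi$ is injective on $G$. Since $\rho_\varphi>0$, the polynomial
$$P_K(v)=\prod_{g\in K}\big(1+v\rho_\varphi(g)\big)$$
determines the multiset $K$ of elements of $G$ through its roots.

*Kernels.* Let $r$ be the total number of hidden states in the two models. For the word consisting of $r$ copies of $j$, the state never changes, and (5) becomes
$$\sum_hp(h)\prod_{l=1}^rP_{K_{ji}(x,h)}(v_l)=\sum_{h'}p'(h')\prod_{l=1}^rP_{K'_{ji}(x,h')}(v_l).$$
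The weights are positive, so by (M2) the same polynomials appear on both sides. Hence the same multisets do.

*Gates.* Let $m\in O\setminus\{i,j\}$. If $i$ triggers $m$, then it does so in both models, and $K_{ji}$ depends on $x_m$ in neither. Otherwise take $x_m=0$ and the word consisting of $r$ copies of $j$, then $m$, then $r$ more copies of $j$. Set the variable of the letter $m$ to zero, and call the variables before and after it $v_l$ and $w_l$. The left side of (5) is then
$$\sum_hp(h)\prod_{l=1}^rP_{K_{ji}(x,h)}(v_l)\,P_{K_{ji}(x^{m\leftarrow1},h)}(w_l).$$
We apply (M2) to these bivariate polynomials. Each determines its two factors, by setting one variable to zero. So both models have the same set of pairs $\big(K_{ji}(x,h),K_{ji}(x^{m\leftarrow1},h)\big)$. Finally, $K_{ji}$ depends on $x_m$ exactly when, for some $x$, one of these pairs has unequal entries. □

*Proof of Theorem 1.* Lemmas 5 and 6 give parts (c) and (b). For part (a), Lemma 4 gives the trigger edges and Lemma 6 the gate edges. A rate edge $m\to i$ is present exactly when one of the sets in Lemma 5 differs from $\{0\}$.

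For part (d), the duration of a candidate has no bearing on whether that candidate is realized. So $Q_i(B)$ is the mean number of occurrences of $i$ that start in $(0,1]$ and have duration in $B$, divided by the mean number that start in $(0,1]$. The final claim of the theorem is Lemma 1(iii). □

### A.3 Mechanisms and Equivalence Classes

*Proof of Corollary 1.* Consider a mechanism $(j,F,g)$ of $i$, with $i,j\in O$. By separation, $g$ belongs to $K_{ji}(x,h)$ for some $h$ exactly when $x$ satisfies the observed literals of $F$. For such an $x$, it belongs to $K_{ji}(x,h)$ for all $h$ exactly when $F$ has no hidden literal. Theorem 1(b) therefore determines $g$, the observed literals, and the presence of a hidden literal.

Now let $m\in O$. If $m$ occurs in no Poisson formula of $i$, then $\Delta_m\lambda_i=0$. Otherwise it occurs in exactly one mechanism $(F,c)$. Then $\Delta_m\lambda_i=\pm c\tilde F$, where the sign is that of the literal and $\tilde F$ is $F$ without this literal. The set in Theorem 1(c) is $\{0\}$ if $x$ violates an observed literal of $\tilde F$. For all other $x$, it contains this signed value of $c$, and it also contains $0$ exactly when $F$ has a hidden literal. This determines the entry of the mechanism that contains $m$. □

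*Proof of Corollary 2.* The "if" direction is Lemma 1(iv). Conversely, without hidden events the sets in Theorem 1 are singletons. The models thus share all $Q_i$ and $K_{ji}$, and each difference $\lambda_i-\lambda_i'$ is constant. Extending kernels by zero to negative arguments, we have
$$\mathbb E\,|S_i\cap(0,1]|=\mathbb E\,\lambda_i(X(0))+\sum_j\mathbb E\sum_{s\in S_j}\ \sum_{g\in K_{ji}(X(s))}\int_0^1g(t-s)\,dt.$$
The left side and the last term are finite and equal in both models, and $X(0)$ has the same law in both. Hence the constant is zero. □

### A.4 Optimality

*Proof of Theorem 2.* (a) We modify the model in two steps.

First, take each mechanism $(u,F,g)$ with hidden trigger $u$ and observed child $i$. Add a relay $u'$ with a small background rate $\eta$, placed just before $i$ in a topological order. Let $u$ trigger $u'$ under the formula $F$, with probability one and delay zero. Replace the original mechanism by $(u',\top,g)$, and lower $b_i$ by $\eta\int g$. For small $\eta$, all background rates stay positive. By (P1), the background starts of $u'$ supply exactly the missing background starts of $i$, so the law of the original events is unchanged.

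Second, rewrite the response functions of each observed $i$. Take $\min\lambda_i$ as the background rate. For each assignment $z$ of the coordinates on which $\lambda_i$ depends, add a Poisson mechanism whose formula describes $z$ and whose rate is $\lambda_i(z)-\min\lambda_i$, omitting zero rates. For each observed $j$, use one triggered mechanism for each assignment $z$ of the coordinates on which $K_{ji}$ depends and each $g\in K_{ji}(z)$. This adds no edges, and by Lemma 1(iv) it preserves the law.

The edges that remain within $O$ are exactly the visible ones. Conversely, by Theorem 1(a), every model with the same observed law contains the visible edges.

(b) For any $0<\eta<b_i$, lower $b_i$ by $\eta$. Add a hidden event of rate $\eta$ that triggers $i$ with probability one and an exponential delay. By (P1), the observed law is unchanged.

(c) Let $j$ trigger $i$ with probability one and delay density $te^{-t}$. Its hazard $t/(1+t)$ is bounded and continuous, but vanishes at $0$. Compare this with the chain $j\to u\to i$, where $u$ is hidden with background rate $\eta<b_i$, both mechanisms have kernel $e^{-t}$, and $b_i$ is lowered by $\eta$. The two delays sum to one with density $te^{-t}$, so by (P1) the observed laws agree. Only the first model has the edge $j\to i$.

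(d) For any $c_1,c_2>0$, the lists
$$\{(on(j),c_1),\ (on(j)\wedge on(m),c_2)\}\quad\text{and}\quad\{(on(j)\wedge\neg on(m),c_1),\ (on(j)\wedge on(m),c_1+c_2)\}$$
both give $\lambda_i=b_i+c_1x_j+c_2x_jx_m$. They have the same causal graph and, by Lemma 1(iv), the same law. □

The construction in (a) uses zero delays, but conditions on hidden triggers are unidentifiable with exponential delays too. Let $u$ be a hidden event of rate $b$ without parents, whose only role is the mechanism $(u,on(m),g)$ of $i$. Give $u$ instead a small background rate $\eta$ and the mechanism $(on(m),b)$, let it trigger $i$ unconditionally, and lower $b_i$ by $\eta\int g$. The observed law is unchanged, and $m$ no longer conditions this mechanism of $i$.
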